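# Active Multi-Task Representation Learning with General Representation Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretraining on source tasks can make up for scarce target data, and choosing which sources to sample can make pretraining much cheaper. Existing guarantees for this active problem concern linear representations. We give an algorithm and a non-asymptotic guarantee for every representation class of finite metric entropy, given the inner products between its features. If the scalar predictors of the class have entropy dimension $D$, then

$$\widetilde O\Big(M+\sigma^2\Big[\frac{DL^2}{\varepsilon^2}+\frac{M\sqrt D\,L}{\omega\varepsilon}+\frac{MD}{\omega^2}\Big]\Big),\qquad \omega=\max\{\underline\sigma,\varepsilon/L\},$$

source samples and $O(\sigma^2K/\varepsilon^2)$ target samples give excess risk $O(\varepsilon^2)$. Here $M$ is the number of sources, $K$ the number of features, $\sigma$ the noise level, $L$ the $\ell_1$ norm of the relevance vector, and $\underline\sigma$ the diversity of the sources. The algorithm knows neither $L$ nor $\underline\sigma$. We prove that all three bracketed terms are necessary, and we obtain matching bounds for nonparametric classes as well. For linear representations, the leading factor $K(d+M)$ of earlier work becomes $d$.

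## 1 Introduction

Multi-task pretraining learns features from plentiful source data, so that a target task only has to fit a small linear head. Sources differ in their value for a given target, and that value is unknown in advance. A learner with a limited budget must therefore find the useful sources while it learns from them.

Chen, Du and Jamieson (2022) formalized this problem. Their main theorem treats linear representations $\mathbb R^d\to\mathbb R^K$ with identity input covariance. Given a lower bound $\underline\sigma$ on the smallest singular value of the matrix of source heads, they reach excess risk $\varepsilon^2$ with

$$\widetilde O\Big(\frac{\sigma^2K(d+M)\,s^*\|\nu^{(2)}\|_2^2}{\varepsilon^2}+\frac{\sigma MK^2dR\sqrt{s^*}}{\underline\sigma^3\,\varepsilon}\Big)$$

source samples. Here $\nu^{(2)}$ is the shortest vector expressing the target as a combination of the sources, $s^*$ is its approximate sparsity, and $R$ bounds the heads. Wang et al. (2023) replaced $s^*\|\nu^{(2)}\|_2^2$ by $L^2$, where $L$ is the smallest $\ell_1$ norm of such a combination. They also made the second term independent of $\varepsilon$.

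Chen et al. left nonlinear representations open. This paper has two goals:

1. To give a guarantee for a general representation class when the relevance is unknown.
2. To determine the whole source sample complexity, including the cost of finding the useful sources. This cost dominates when $M$ is large.

### 1.1 Our contributions

- In Section 3, we show that a known relevance vector turns about $L^2$ source samples into one target sample, for any class. Only the entropy of a single scalar predictor enters the bound.
- In Section 4, we handle unknown relevance. Theorem 4.1 covers parametric and nonparametric classes, heavy-tailed noise, and sources with arbitrarily poor diversity. The target sample size depends on neither the class entropy nor the diversity.
- In Section 5, we prove lower bounds against all adaptive algorithms. Over an explicit parameter range, they match Theorem 4.1 up to logarithms for the worst class of each dimension, and for every bounded class with polynomial entropy.

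### 1.2 Related work

The closest results are those of Chen et al. (2022) and Wang et al. (2023). The latter also prove lower bounds for particular sampling rules. Chen et al. (2023) allow continuous task spaces. Their theory is bilinear, and they study nonlinear representations experimentally. Chen and Wang (2024) obtain the factor $K(d+M)L^2$ for linear preference models. We know of no earlier guarantee for this active problem with a general class.

For passive sampling, general classes are treated by Tripuraneni et al. (2020), Du et al. (2021) and Zhang et al. (2024). Rates for linear subspace estimation are studied by Niu et al. (2024) and Cai et al. (2026). Hanashiro et al. (2026) show that label noise creates a testing cost in multi-distribution learning. Our last lower bound is in the same spirit.

Our proofs build on the following ideas.

- Sampling in proportion to the absolute relevance goes back to Elfving (1952), and was brought to this problem by Wang et al. (2023).
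- Estimation through pairwise tests on a net follows Birgé (1983) and Yatracos (1985).
- Our first stage combines precision sampling (Andoni et al., 2011) with leverage-score sparsification (Spielman and Srivastava, 2011).
- Our second stage is a greedy design in the tradition of Wynn (1970). Its analysis uses a reciprocal potential, as in Ene and Vladu (2019), and the determinant argument of linear bandits (Abbasi-Yadkori et al., 2011). Its reuse of test data is related to Dwork et al. (2015).
- The passage from global to local entropy is from Yang and Barron (1999).

## 2 Preliminaries

**Problem setup.** There are source tasks $1,\dots,M$ and a target task $0$. Task $m$ has a distribution $\mu_m$ on pairs $(x,y)$, with regression function $f_m(x)=\mathbb E_{\mu_m}[y\mid x]$. Let $\Phi$ be a known class of maps $\phi:\mathcal X\to\mathbb R^K$, and put

$$S_\phi=\{\phi^\top w:w\in\mathbb R^K\},\qquad \mathcal C=\bigcup_{\phi\in\Phi}S_\phi,\qquad \mathcal H=\operatorname{span}\mathcal C .$$

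The sources share a representation: $f_1,\dots,f_M\in S_{\phi^*}$ for an unknown $\phi^*\in\Phi$. The target satisfies $f_0\in\mathcal H$. The learner receives $n_0$ target samples and may draw $N$ source samples, choosing the tasks adaptively.

**Assumption 2.1.** The learner knows positive numbers $R,\sigma,\sigma_0$ and functions $\bar f_0,\dots,\bar f_M\in\mathcal H$ such that the following hold.

(a) For $g,h\in\mathcal H$, the inner product $\langle g,h\rangle=\mathbb E_{\mu_m}[g(x)h(x)]$ is finite, is the same for all $m\ge0$, and is known.

(b) $\|f_m\|\le R$ for all $m\ge0$.

(c) $\mathbb E_{\mu_m}[(y-\bar f_m(x))^2h(x)^2]\le\sigma^2\|h\|^2$ for all $h\in\mathcal H$ and $m\ge1$. The same holds for $m=0$ with $\sigma_0$ in place of $\sigma$.

Part (a) generalizes the identity covariance assumed by Chen et al. It holds, for example, when the tasks share a known input distribution. Part (c) holds with the *baselines* $\bar f_m=0$ and $\sigma_0=\sigma$ whenever $\mathbb E[y^2\mid x]\le\sigma^2$. We use nonzero baselines only in Corollary 4.3. The excess risk of $f\in\mathcal H$ is $\mathrm{ER}(f)=\|f-f_0\|^2$.

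**Definition 2.2 (entropy).** Let $\mathcal G=\{g\in\mathcal C:\|g\|=1\}$. Let $\mathcal N(t)$ be the least size of a $t$-net of $\mathcal G$, assumed finite. Put $H(t)=K+\log\mathcal N(t)$.

Linear representations have $H(t)\le K+d\log(3/t)$. For other examples, suppose the features are normalized so that $\mathbb E[\phi\phi^\top]\succeq I$. A network that is Lipschitz in its $D$ bounded weights then has $H(t)=\widetilde O(D+K)$. Features in an $\alpha$-Hölder ball on $[0,1]^d$ have $H(t)=O(t^{-d/\alpha})$.

**Notations.** Define $F:\mathbb R^M\to\mathcal H$ by $F\nu=\sum_m\nu_mf_m$, and define $\bar F$ likewise from the baselines. The standard basis vectors are $e_m$. For a distribution $q$ on $[M]$ and $\nu$ supported within its support, let $|\nu|_q^2=\sum_m\nu_m^2/q_m$. The letters $c,C$ denote positive constants that may change between occurrences. They are universal unless stated otherwise. The notation $\widetilde O$ hides polylogarithmic factors in the parameters, including $1/\delta$.

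**Other data assumptions.** We take $M\ge\max\{K,2\}$, $F\ne0$, $0<\varepsilon\le R$ and $0<\delta\le1/2$. Let $\underline\sigma\ge0$ be any lower bound on the nonzero singular values of $F$. In the setting of Chen et al., one can take $\underline\sigma=\sigma_{\min}(W^*)$.

## 3 Task Relevance and Sampling with Known Relevance

**Definition 3.1.** A number $L>0$ is a *relevance bound* if some $\nu^*\in\mathbb R^M$ satisfies

$$\|\nu^*\|_1\le L,\qquad \|F\nu^*-f_0\|\le\varepsilon .$$

The *effective diversity* is $\omega=\max\{\underline\sigma,\varepsilon/L\}$.

Our estimates rest on one measurement. Draw $m\sim q$ and then $(x,y)\sim\mu_m$. For a unit vector $h\in\mathcal H$, the variable $(\nu_m/q_m)(y-\bar f_m(x))h(x)$ has mean $\langle F\nu-\bar F\nu,h\rangle$ and second moment at most $\sigma^2|\nu|_q^2$.

Let $\hat\mu_u(\nu,h)$ be $\langle\bar F\nu,h\rangle$ plus the clipped mean (Claim B.1) of $n$ such draws. For fixed $\nu,h$ and $u>0$,

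$$|\hat\mu_u(\nu,h)-\langle F\nu,h\rangle|\le4\sigma|\nu|_q\sqrt{u/n}\quad\text{with probability at least }1-2e^{-u}.\tag{1}$$

Sampling from one source $m$ is the case $q=\nu=e_m$.

Finitely many directions $h$ suffice. For $t\le1/4$, Claim B.2 gives a set $\mathcal D_t$ of at most $2e^{2H(t)}$ unit vectors such that

$$\|g-g'\|\le2\max_{h\in\mathcal D_t}|\langle g-g',h\rangle|+3t\|g\|\qquad\text{for all }g,g'\in\mathcal C.\tag{2}$$

Below, if a system of constraints has no solution, the algorithm makes an arbitrary choice.

> **Algorithm 1: Sampling with known relevance**
>
> **Input:** $\nu$, sample size $n$, scale $t\le1/4$, confidence parameter $\ell$. If $\nu=0$, return $0$.
>
> 1. Draw $n$ samples using $q_m=|\nu_m|/\|\nu\|_1$. Set $u=2H(t)+\ell$.
> 2. Return $\hat g\in\mathcal C$ with $|\langle\hat g,h\rangle-\hat\mu_u(\nu,h)|\le4\sigma\|\nu\|_1\sqrt{u/n}$ for all $h\in\mathcal D_t$.

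**Theorem 3.2.** With probability at least $1-4e^{-\ell}$,

$$\|\hat g-F\nu\|\le16\sigma\|\nu\|_1\sqrt{\frac{2H(t)+\ell}{n}}+3t\|F\nu\| .$$

Thus $\widetilde O(\sigma^2L^2H(\varepsilon/4R)/\varepsilon^2)$ source samples suffice when $\nu^*$ is known.

**Example: spread-out relevance.** Let $\nu$ be uniform on $k$ sources. Estimating each from $n/k$ samples and applying the triangle inequality gives error of order $\sigma\sqrt{kH/n}$. Nonlinear estimates can be biased, so their errors need not cancel. Algorithm 1 estimates the combination directly and avoids the factor $\sqrt k$.

### 3.1 Proof sketch of Theorem 3.2

The chosen $q$ gives $|\nu|_q=\|\nu\|_1$. Because the sources share a representation, $F\nu\in\mathcal C$. Hence (1) makes $F\nu$ feasible, and (2) shows that every feasible point is close to it.

## 4 Main Algorithm and Theory

The algorithm first learns coarse features. It then finds a combination of sources that matches the target on those features, and learns this one combination accurately.

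For a large universal constant $C_0$, set

$$\ell=\Big\lceil C_0\log\frac{MN(2+R/\sigma)}{\delta}\Big\rceil,\quad n=\lfloor N/5\rfloor,\quad T=K\ell,\quad n'=\Big\lfloor\frac n{M+2T}\Big\rfloor,$$

$$k=\min\{M,27K\ell\},\qquad t_\varepsilon=\frac{\varepsilon}{4R},\qquad \mathcal T=\{2^{-3},\dots,2^{-\ell}\}.$$

For $t\in\mathcal T$, set

$$u_t=2H(t)+k\log(5M)+\ell,\qquad\beta_t=4\sigma\sqrt{u_t/n},\qquad\alpha_t=8\beta_t\sqrt{6\ell M}.$$

Finally, set

$$\chi=16\sigma\sqrt{\frac{2H(t_\varepsilon)+\ell}{n}},\quad\tau_0=4\sigma\sqrt{\frac{\ell}{n'}},\quad\tau_1=\max\{\tau_0,\chi\},\quad\tau_2=\max\{\tau_1,\alpha_{1/8}\}.$$

> **Algorithm 2: Active sampling for a general class**
>
> 1. Draw $U_1,\dots,U_M$ independently and uniformly from $[M]$. Put $Z=\sum_m1/U_m$ and $q_m=1/(ZU_m)$. Draw $n$ samples using $q$.
> 2. In each $k$-dimensional coordinate subspace of $\mathbb R^M$, take a $\frac12$-net of the unit sphere in the norm $|\cdot|_q$, of size at most $5^k$. Let $\mathcal V$ be their union. Find $\phi\in\Phi$ and a linear map $\hat F:\mathbb R^M\to S_\phi$ such that
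> $$|\langle\hat F\nu,h\rangle-\hat\mu_{u_t}(\nu,h)|\le\beta_t\qquad(t\in\mathcal T,\ \nu\in\mathcal V,\ h\in\mathcal D_t).$$
> Let $\hat S=S_\phi$, let $P$ be the orthogonal projection onto $\hat S$, and let $P^\perp=I-P$.
> 3. From half of the target sample, compute an estimate $b\in\hat S$ of $Pf_0$ (Claim B.3).
> 4. For $j=1,2$, run Algorithm 3 with $(b,\tau_j)$ to get $\hat\nu^j$. Then run Algorithm 1 with $(\hat\nu^j,n,t_\varepsilon,\ell)$ to get $\hat g_j$.
> 5. From the other half of the target sample, compute an estimate $\tilde f$ of the projection of $f_0$ onto $S^+=\hat S+\operatorname{span}\{\hat g_1,\hat g_2\}$ (Claim B.3).
> 6. Return $\hat f\in\mathcal C$ with $\|\hat f-\tilde f\|\le\operatorname{dist}(\tilde f,\mathcal C)+\varepsilon$.

In the next routine, we identify $\hat S$ with a Euclidean space through an orthonormal basis $\psi$. A *batch* is a set of $n'$ fresh samples from one source.

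> **Algorithm 3: Relevance search**
>
> **Input:** $b\in\hat S$ and $\tau\ge\tau_0$. If $b=0$, return $0$.
>
> Set $\lambda=T\tau^2$ and $\Lambda_0=\lambda I$. Give every source a *test batch*. For $i=1,\dots,T$:
>
> 1. Put $\rho_i=\lambda\Lambda_{i-1}^{-1}b$ and $h_i=\rho_i/\|\rho_i\|$.
> 2. For each $m$, compute $\gamma_{i,m}=\hat\mu_\ell(e_m,h_i)$ from its test batch. Let $m_i$ be the smallest maximizer of $|\gamma_{i,m}|$. Replace the test batch of $m_i$ only.
> 3. Draw a separate *estimation batch* from $m_i$. With $\zeta=(y-\bar f_{m_i}(x))\psi(x)$, let $\tilde a_i$ be $P\bar f_{m_i}$ plus the batch average of $\zeta\,\mathbf 1\{\|\zeta\|\le\sigma\sqrt{Kn'}\}$.
> 4. Put $\hat a_i=(I-h_ih_i^\top)\tilde a_i+\gamma_{i,m_i}h_i$ and $\Lambda_i=\Lambda_{i-1}+\hat a_i\hat a_i^\top$.
>
> Let $\hat z$ minimize $\|b-\sum_iz_i\hat a_i\|^2+\lambda\|z\|_2^2$ over $\mathbb R^T$. Return $\hat\nu=\sum_i\hat z_ie_{m_i}$.

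Algorithm 3 uses $M+2T$ batches, so Algorithm 2 uses at most $5n\le N$ source samples.

### 4.1 Theoretical results under general representations

**Theorem 4.1.** Let Assumption 2.1 hold and let $L$ be a relevance bound. Suppose that, for some $\theta\in(0,1/8]$,

$$N\ge C\ell^3\left(M+\sigma^2\left[\frac{L^2H(\varepsilon/4R)}{\varepsilon^2}+\frac{MH(\theta)}{\omega^2\theta^2}+\frac{ML^2\theta^2}{\varepsilon^2}\right]\right),\tag{3}$$

and that $n_0\ge2+C\sigma_0^2(K+\log(1/\delta))/\varepsilon^2$. Then, with probability at least $1-\delta$, Algorithm 2 returns $\hat f\in\mathcal C$ with $\mathrm{ER}(\hat f)\le C\varepsilon^2$. The algorithm does not use $L$, $\underline\sigma$ or $\theta$.

**Corollary 4.2.** (a) If $H(t)=O(D\log(3/t))$ for $t\le1/4$, it suffices to take $N=\widetilde O(M+N_D)$, where

$$N_D=\sigma^2\left[\frac{DL^2}{\varepsilon^2}+\frac{M\sqrt D\,L}{\omega\varepsilon}+\frac{MD}{\omega^2}\right].$$

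(b) If $H(t)=O(t^{-p})$ for some $p>0$, it suffices to take $N=\widetilde O(M+N^{(p)})$, where

$$N^{(p)}=\frac{\sigma^2L^2}{\varepsilon^2}\left[\Big(\frac R\varepsilon\Big)^p+M\Big(\frac{\varepsilon}{L\omega}\Big)^{4/(4+p)}\right].$$

**Corollary 4.3 (linear representations).** Let $\Phi$ be the linear maps $\mathbb R^d\to\mathbb R^K$, with $K\le d$. In place of Assumption 2.1, suppose that the inputs are $O(1)$-sub-Gaussian with $\mathbb E[xx^\top]=I$, that the noise is independent $N(0,\sigma^2)$, and that all $\|f_m\|\le R$, with $\sigma$ and $R$ known. Let $f_0=F\nu^*$ with $\|\nu^*\|_1\le L$, and let $\varepsilon\le\sigma$. Then $\widetilde O(Md+N_d)$ source samples and $\widetilde O(\sigma^2K/\varepsilon^2)$ target samples give excess risk at most $\varepsilon^2$ with probability at least $1-\delta$.

**Discussion.** By the AM–GM inequality, the source bound of Corollary 4.3 is at most

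$$\widetilde O\big(\sigma^2(d+M)L^2/\varepsilon^2+Md(1+\sigma^2/\underline\sigma^2)\big).$$

The bound of Wang et al. (2023) is $\widetilde O(\sigma^2K(d+M)L^2/\varepsilon^2+M\beta)$, with $\beta\ge d\max\{1,\sigma^2/\underline\sigma^2\}$. So ours is never larger, up to logarithms. As $\varepsilon\to0$, it is smaller by a factor $K(1+M/d)$.

To compare with Chen et al. (2022), split the entries of $\nu^{(2)}$ at the threshold that defines their $s^*$. This gives $\|\nu^{(2)}\|_1^2\le4s^*\|\nu^{(2)}\|_2^2$ when $N\ge M$, so the gain over their leading term is at least of the same order.

In (3), $M$ multiplies the entropy only at the scale $\theta$, which may be a constant. For a nonparametric class, the leading term as $\varepsilon\to0$ is therefore free of $M$, even when $\underline\sigma=0$.

### 4.2 Proof sketch

**Step 1:** The coarse features approximate all combinations of sources at once.

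**Lemma 4.4.** With probability at least $1-\delta/10$, for all $\nu\in\mathbb R^M$ and $t\in\mathcal T$,

$$\|P^\perp F\nu\|\le\alpha_t\|\nu\|_2+3t\|F\nu\| .$$

A union bound over all $\nu$ would add $M$ to the entropy. The random weights $1/U_m$ avoid this. With high probability, some $\widetilde O(K)$ sources are sampled heavily enough to stand in for all the others, so only sparse $\nu$ need to be controlled.

**Step 2:** The search matches the target on the coarse features.

**Lemma 4.5.** Fix $\hat S$, $b$ and $\tau\ge\tau_0$, and let $\eta=L\tau+\|b-PF\nu^*\|$. With probability at least $1-\delta/10$, Algorithm 3 returns $\hat\nu$ with

$$\|\hat\nu\|_1\le4\eta/\tau,\qquad\|PF\hat\nu-b\|\le12\eta .$$

This costs $\widetilde O(M+\sigma^2M/\tau^2)$ samples. Estimating every $Pf_m$ to accuracy $\tau$ would multiply the second term by $K$.

**Step 3:** The errors of these two steps multiply. Suppose that $\hat S$ is within angle $\theta$ of the range of $F$. The residual $F(\hat\nu-\nu^*)$ lies in that range, so only a fraction $O(\theta)$ of it falls outside $\hat S$. The target sample corrects the part inside $\hat S$.

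It is therefore enough to reach $L\tau\approx\varepsilon/\theta$. Steps 1 and 2 then cost the last two terms of (3), and Algorithm 1 costs the first bracketed term. The run with $\tau_2$ handles the case $\underline\sigma<\varepsilon/L$.

## 5 Lower Bounds

Fix $\Phi$ and a known input distribution shared by all tasks. Let $\mathcal P$ be the set of instances in which

- $\|f_m\|\le R$ for all $m$, and the nonzero singular values of $F$ are at least $\underline\sigma$;
- $f_0=F\nu$ for some $\nu$ with $\|\nu\|_1\le L$;
- each task has independent Gaussian noise of variance at most $\sigma^2$.

A learner *succeeds* if $\mathrm{ER}\le\varepsilon^2$ with probability at least $3/4$ on every instance in $\mathcal P$. It may be adaptive and randomized, and it may know all the parameters. We work in the range

$$2\underline\sigma\le R\le\sigma/2,\qquad L\ge1,\qquad L\underline\sigma\le R\sqrt M,\qquad\varepsilon\max\{R,L\underline\sigma\}\le cR^2 .\tag{4}$$

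The third condition loses nothing, because a target in the range of $F$ always has a preimage of $\ell_1$ norm at most $R\sqrt M/\underline\sigma$.

**Theorem 5.1.** Assume (4).

(a) For every integer $D\ge\max\{K,C\}$, there is a class with Gaussian inputs and $H(t)\le3D\log(3/t)$ for $t\le1/4$, such that every successful learner with $n_0\le c\sigma^2D/\varepsilon^2$ has $N\ge cN_D$. If $\sqrt D\,\varepsilon\le L\omega$, the linear class on $\mathbb R^D$ already has this property.

(b) Let $\Phi$ be any class with $\log\mathcal N(t)\asymp t^{-p}$ as $t\to0$, and let $A>0$. Every successful learner with $n_0\le A\sigma^2/\varepsilon^2$ has $N\ge cN^{(p)}$. Here the constants, including the one in (4), depend on the class and on $A$.

The instances in (a) satisfy Assumption 2.1 with zero baselines and noise levels $O(\sigma)$. So do those in (b) when $\mathcal G$ is uniformly bounded. Under (4), both $N_D$ and $N^{(p)}$ are at least $M$. Hence Corollary 4.2(a) is optimal up to logarithms when $D\ge CK$, and Corollary 4.2(b) is optimal up to logarithms for each such bounded class.

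The $\varepsilon^{-1}$ term of $N_D$ cannot be absorbed by the other two. At $\varepsilon=L\omega/\sqrt M$, it is $\sqrt{M/D}$ times each of them.

## 6 Conclusion and future work

We have extended active source sampling to general representation classes, and determined its cost up to logarithms in the settings of Section 5. Our results are statistical: the algorithm searches over nets and is not computationally efficient. It also uses the inner products between features. Removing these two limitations remains open, as does finding the optimal dependence on diversity for each individual parametric class.

## A Appendix structure

Appendix B collects four standard tools. Appendix C proves Theorem 3.2. Appendix D proves Theorem 4.1 and its corollaries. Appendix E proves Theorem 5.1.

## B Commonly used claims

**Claim B.1 (clipped mean).** Let $\xi_1,\dots,\xi_n$ be i.i.d. with $\mathbb E\xi^2\le v^2$, and let $u>0$. Clip each to $[-B,B]$, where $B=v\sqrt{n/u}$, and average. With probability at least $1-2e^{-u}$, the result is within $4v\sqrt{u/n}$ of $\mathbb E\xi$.

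*Proof.* The bias is at most $v^2/B$. Bernstein's inequality bounds the fluctuation by $v\sqrt{2u/n}+4Bu/(3n)$. The sum is $(1+\sqrt2+\frac43)v\sqrt{u/n}$. ∎

**Claim B.2 (test directions).** For $t\le1/4$, there is a set $\mathcal D_t\subset\mathcal H$ of at most $2e^{2H(t)}$ unit vectors satisfying (2).

*Proof.* Take a smallest $t$-net of $\mathcal G$. For each pair of net points, not necessarily distinct, put an orthonormal basis of their span into $\mathcal D_t$. Given $g,g'\in\mathcal C$, one such span is within $t\|g\|$ of $g$ and within $t\|g'\|$ of $g'$. Hence

$$\|g-g'\|\le\sqrt2\max_{h\in\mathcal D_t}|\langle g-g',h\rangle|+t\|g\|+t\|g'\| .$$

Use $\|g'\|\le\|g\|+\|g-g'\|$ and rearrange. ∎

**Claim B.3 (fitting a head).** Fix a subspace $S\subset\mathcal H$ of dimension $r$, with projection $P_S$. From $n$ target samples one can compute $b\in S$ such that, with probability at least $1-\delta'$,

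$$\|b-P_Sf_0\|\le16\sigma_0\sqrt{u/n},\qquad u=r\log5+\log(2/\delta').$$

The same holds for a source task, with $\sigma$ in place of $\sigma_0$.

*Proof.* Take a $\frac12$-net of the unit sphere of $S$ with at most $5^r$ points. As in (1), estimate $\langle f_0,h\rangle$ at all net points to accuracy $\beta=4\sigma_0\sqrt{u/n}$. Choose $b\in S$ consistent with these estimates to within $\beta$. The point $P_Sf_0$ is one such choice. Then $|\langle b-P_Sf_0,h\rangle|\le2\beta$ on the net, so $\|b-P_Sf_0\|\le4\beta$. ∎

**Claim B.4 (matrix Freedman inequality; from Tropp, 2011, Corollary 1.3).** Let $X_i$ be a finite martingale difference sequence of $d_1\times d_2$ matrices. Suppose that almost surely $\|X_i\|\le B$, and that both $\sum_i\mathbb E_{i-1}X_iX_i^\top$ and $\sum_i\mathbb E_{i-1}X_i^\top X_i$ have norm at most $v$. Then, with probability at least $1-(d_1+d_2)e^{-\ell}$,

$$\Big\|\sum_iX_i\Big\|\le\sqrt{2v\ell}+2B\ell/3 .$$

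## C Analysis for Theorem 3.2

We have $|\nu|_q=\|\nu\|_1$. By a union bound, (1) holds for all $h\in\mathcal D_t$ with probability at least $1-4e^{-\ell}$. On this event, $F\nu\in S_{\phi^*}\subset\mathcal C$ is feasible. Therefore $|\langle\hat g-F\nu,h\rangle|\le8\sigma\|\nu\|_1\sqrt{u/n}$ on $\mathcal D_t$. Apply (2) with $g=F\nu$ and $g'=\hat g$. ∎

## D Analysis for Theorem 4.1

We choose $C_0$ so large that $\ell\ge\log(5M)$ and $100M^3\ell^2e^{-\ell}\le\delta$, and also

$$2^{\ell/2}\ge1+(2+R\sqrt N/\sigma)^2 .\tag{5}$$

### D.1 Main analysis

**Step 1: proof of Lemma 4.4.**

*Sparse representatives.* Let the columns of $V\in\mathbb R^{M\times r}$ be an orthonormal basis of $(\ker F)^\perp$, so $r\le K$. Its rows $v_m$ satisfy $\sum_mv_mv_m^\top=I$. Define

$$p_m=\min\Big\{1,\frac{\lceil12\ell M\|v_m\|^2\rceil}M\Big\},\qquad\mathcal J=\{m:U_m\le Mp_m\},\qquad Q=\sum_{m\in\mathcal J}\frac{v_mv_m^\top}{p_m}.$$

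Each $m$ belongs to $\mathcal J$ independently with probability $p_m$.

A sum $X$ of independent $[0,1]$-valued variables has $\mathbb Ee^X\le e^{2\mathbb EX}$. So $X\le2\mathbb EX+\ell$ except with probability $e^{-\ell}$. We have $\mathbb E|\mathcal J|\le12K\ell+1$ and $\mathbb EZ\le1+\log M\le\ell$.

Next, $Q-I$ is the sum of the independent centered matrices $(\mathbf 1\{m\in\mathcal J\}/p_m-1)v_mv_m^\top$ over those $m$ with $0<p_m<1$. For these $m$, we have $\|v_m\|^2/p_m\le1/(12\ell)$. Claim B.4 applies with $B=v=1/(12\ell)$ and gives $\|Q-I\|\le1/2$. Thus, except with probability $(2+2K)e^{-\ell}$,

$$|\mathcal J|\le k,\qquad Z\le3\ell,\qquad Q\succeq I/2 .$$

Given any $\nu$, let $z=V^\top\nu$. Put $\nu'_m=v_m^\top Q^{-1}z/p_m$ for $m\in\mathcal J$, and $\nu'_m=0$ otherwise. Then $\nu'$ is $k$-sparse. Also $V^\top\nu'=z$, so $F\nu'=F\nu$. Moreover,

$$|\nu'|_q^2=Z\sum_{m\in\mathcal J}U_m(\nu'_m)^2\le ZM\sum_{m\in\mathcal J}p_m(\nu'_m)^2=ZM\,z^\top Q^{-1}z\le6\ell M\|\nu\|_2^2 .\tag{6}$$

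*Estimation on sparse vectors.* Condition on $U_1,\dots,U_M$. Since $|\mathcal V|\le(5M)^k$, inequality (1) and a union bound show that $(\phi^*,F)$ is feasible in line 2, except with probability $4\ell e^{-\ell}$.

On this event, for each $h\in\mathcal D_t$, the linear functional $\nu\mapsto\langle(\hat F-F)\nu,h\rangle$ is at most $2\beta_t$ in absolute value on $\mathcal V$. By the net property, it is at most $4\beta_t|\nu'|_q$ in absolute value at every $k$-sparse $\nu'$. Both $F\nu'$ and $\hat F\nu'$ lie in $\mathcal C$, and the latter lies in $\hat S$. So (2) gives

$$\|P^\perp F\nu\|\le\|F\nu'-\hat F\nu'\|\le8\beta_t|\nu'|_q+3t\|F\nu\| .$$

Now apply (6). ∎

**Step 2: proof of Lemma 4.5.**

The case $b=0$ is immediate. Otherwise, write $a_m=Pf_m$, and regard all batches as generated independently in advance.

*The test batches remain valid.* Fix the $j$-th test batch of source $m$, with $j\le T$. Consider a modified run in which $m$ is excluded from the maximization from the moment this batch becomes current. The $T$ directions of the modified run are independent of the batch. By (1), the batch is $\tau_0$-accurate in all of them, except with probability $2Te^{-\ell}$.

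The actual run has the same directions as the modified run, up to and including the round in which it selects $m$ using this batch. It then discards the batch. If it never makes this selection, the two runs agree throughout. A union bound over $(m,j)$ gives, except with probability $2MT^2e^{-\ell}$,

$$|\gamma_{i,m}-\langle a_m,h_i\rangle|\le\tau\qquad\text{for all }i,m.\tag{7}$$

*The error matrix is small.* Let $E$ have columns $\hat a_i-a_{m_i}$, and let $\Pi_i=I-h_ih_i^\top$. Let $\mathbb E_i$ denote expectation given all test batches and the estimation batches of rounds before $i$. These determine $m_i$ and $h_i$. Then

$$\hat a_i-a_{m_i}=(\gamma_{i,m_i}-\langle a_{m_i},h_i\rangle)h_i+\Pi_i(\mathbb E_i\tilde a_i-a_{m_i})+\Pi_i(\tilde a_i-\mathbb E_i\tilde a_i).$$

The first term has norm at most $\tau$ by (7).

Assumption 2.1(c) gives $\mathbb E_i\zeta\zeta^\top\preceq\sigma^2I$. By Markov's inequality, truncation occurs with probability at most $1/n'$. By Cauchy–Schwarz in each direction, the second term has norm at most $\sigma/\sqrt{n'}$.

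The third terms form a matrix that is a sum of $Tn'$ martingale differences, one for each sample. Each difference has norm at most $2\sigma\sqrt{K/n'}$. The two predictable variations have norms at most $T\sigma^2/n'$ and $K\sigma^2/n'$. Since $T=K\ell$, Claim B.4 bounds the norm of this matrix by $3\sigma\sqrt{T\ell/n'}$, except with probability $(K+T)e^{-\ell}$. Adding the three parts gives

$$\|E\|\le\sqrt T\Big(\tau+4\sigma\sqrt{\ell/n'}\Big)\le2\tau\sqrt T .\tag{8}$$

The rest of the argument is deterministic, given (7) and (8).

*At least half of the rounds have small leverage.* Let $\pi_i=\hat a_i^\top\Lambda_{i-1}^{-1}\hat a_i$. The matrix with columns $\hat a_i$ has norm at most $\sqrt T(R+2\tau)$, and $\tau\ge\sigma/\sqrt N$. By (5),

$$\prod_{i=1}^T(1+\pi_i)=\det(\Lambda_T/\lambda)\le\big(1+(2+R/\tau)^2\big)^K\le2^{T/2}.$$

Hence $\pi_i\le1$ in at least $T/2$ rounds.

*The potential decreases.* Let $\Psi_i=\lambda b^\top\Lambda_i^{-1}b>0$. Then $\Psi_{i-1}=\langle\rho_i,b\rangle\ge\|\rho_i\|^2$. The Sherman–Morrison formula gives

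$$\Psi_i=\Psi_{i-1}-\frac{\langle\rho_i,\hat a_i\rangle^2}{\lambda(1+\pi_i)} .\tag{9}$$

Using (7), the choice of $m_i$, and $\langle h_i,\hat a_i\rangle=\gamma_{i,m_i}$, we get

$$\Psi_{i-1}\le\|\rho_i\|\Big(L\max_m|\langle a_m,h_i\rangle|+\|b-PF\nu^*\|\Big)\le L|\langle\rho_i,\hat a_i\rangle|+\eta\sqrt{\Psi_{i-1}} .$$

Suppose that $\Psi_T>16\eta^2$. The $\Psi_i$ are nonincreasing, so $|\langle\rho_i,\hat a_i\rangle|\ge\Psi_{i-1}/(2L)$ in every round. By (9), each round with $\pi_i\le1$ increases $1/\Psi$ by at least $1/(8L^2\lambda)$. Thus $\Psi_T\le16L^2\lambda/T=16L^2\tau^2\le16\eta^2$, a contradiction. We conclude that $\Psi_T\le16\eta^2$.

*The output.* The minimum value of the ridge objective defining $\hat z$ is $\Psi_T$. Therefore

$$\Big\|b-\sum_i\hat z_i\hat a_i\Big\|\le4\eta,\qquad\|\hat z\|_2\le\frac{4\eta}{\tau\sqrt T}.$$

It follows that $\|\hat\nu\|_1\le\sqrt T\|\hat z\|_2\le4\eta/\tau$. By (8), $\|PF\hat\nu-b\|\le4\eta+\|E\hat z\|\le12\eta$. ∎

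**Step 3: proof of Theorem 4.1.**

Condition (3) ensures $n'\ge1$. Since $K\le M$ and $H\ge K$, the definitions give

$$\chi^2\le\frac{C\sigma^2\ell H(t_\varepsilon)}N,\qquad\tau_0^2\le\frac{C\sigma^2\ell^2M}N,\qquad\alpha_t^2\le\frac{C\sigma^2\ell^3MH(t)}N .$$

Since $H$ is nonincreasing, (3) with a large enough constant implies

$$L\chi\le\varepsilon,\qquad L\tau_0\le\varepsilon/\theta,\qquad\tau_0\le\omega,\qquad\alpha_t\le\theta\omega\quad(t\in\mathcal T,\ t\ge\theta).\tag{10}$$

Every stage uses fresh data, so its guarantee applies conditionally on the earlier stages. Use $\delta'=\delta/4$ in Claim B.3. With probability at least $1-\delta$, both target fits have error at most $\varepsilon$, Lemma 4.4 holds, and Lemma 4.5 and Theorem 3.2 hold in both runs. We work on this event. In particular, $\|b-PF\nu^*\|\le2\varepsilon$.

Consider either run, with parameter $\tau$ and outputs $\hat\nu,\hat g$. Put $\Delta=F(\hat\nu-\nu^*)$. Lemma 4.5 and $\tau\ge\chi$ give

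$$\eta\le L\tau+2\varepsilon,\qquad\|P\Delta\|\le13\eta,\qquad\chi\|\hat\nu\|_1\le4L\chi+8\varepsilon\le12\varepsilon .$$

Also $\|F\nu^*\|\le2R$, so $\|F\hat\nu\|\le2R+\|\Delta\|$. Theorem 3.2 then gives $\|\hat g-F\hat\nu\|\le14\varepsilon+3t_\varepsilon\|\Delta\|$. Consequently,

$$\operatorname{dist}(f_0,S^+)\le\|P^\perp(f_0-\hat g)\|\le15\varepsilon+\|P^\perp\Delta\|+3t_\varepsilon\|\Delta\| .\tag{11}$$

We show that $\operatorname{dist}(f_0,S^+)\le C\varepsilon$.

*Case 1: $\omega=\underline\sigma$.* Since $\omega\le R\sqrt M$, conditions (3) and (5) give $\theta\ge\sigma/(R\sqrt N)\ge2^{-\ell}$. Pick $t\in\mathcal T\cap[\theta,2\theta)$.

Every $g$ in the range of $F$ has a preimage of Euclidean norm at most $\|g\|/\omega$. Lemma 4.4 and (10) yield $\|P^\perp g\|\le(\theta+3t)\|g\|$. Since $\theta+3t\le\min\{7\theta,1/2\}$,

$$\|P^\perp g\|\le7\theta\|g\|,\qquad\|g\|\le2\|Pg\| .$$

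If $\theta<t_\varepsilon$, take $g=F\nu^*$ to get $\|P^\perp f_0\|\le\varepsilon+14\theta R\le5\varepsilon$.

If $\theta\ge t_\varepsilon$, use the run with $\tau_1$. By (10), $\eta\le2\varepsilon/\theta$. Taking $g=\Delta$ gives $\|\Delta\|\le52\varepsilon/\theta$. The last two terms of (11) then total at most $10\theta\|\Delta\|\le520\varepsilon$.

*Case 2: $\omega=\varepsilon/L$.* Use the run with $\tau_2$. By (10), $L\tau_2\le\varepsilon$. So $\eta\le3\varepsilon$ and $\|P\Delta\|\le39\varepsilon$. Moreover,

$$\alpha_{1/8}\|\hat\nu-\nu^*\|_2\le\tau_2(4\eta/\tau_2+L)\le13\varepsilon .$$

Lemma 4.4 at $t=1/8$ gives $\|\Delta\|\le39\varepsilon+13\varepsilon+\frac38\|\Delta\|$. Hence $\|\Delta\|\le84\varepsilon$, and the right side of (11) is at most $C\varepsilon$.

In both cases, line 5 gives $\|\tilde f-f_0\|\le C\varepsilon$. Since $F\nu^*\in\mathcal C$ is within $\varepsilon$ of $f_0$, line 6 gives $\|\hat f-f_0\|\le2\|\tilde f-f_0\|+2\varepsilon\le C\varepsilon$. ∎

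### D.2 Proofs of the corollaries

*Corollary 4.2.* For (a), take $\theta^2=\min\{1/64,\sqrt D\varepsilon/(L\omega)\}$ in (3). Then

$$\frac D{\omega^2\theta^2}\le\frac{64D}{\omega^2}+\frac{\sqrt DL}{\omega\varepsilon},\qquad\frac{L^2\theta^2}{\varepsilon^2}\le\frac{\sqrt DL}{\omega\varepsilon}.$$

For (b), take $\theta=\frac18(\varepsilon/(L\omega))^{2/(4+p)}$, which is at most $1/8$. Both $\theta^{-2-p}/\omega^2$ and $L^2\theta^2/\varepsilon^2$ then have order $(L/\varepsilon)^2(\varepsilon/(L\omega))^{4/(4+p)}$. ∎

*Corollary 4.3.* Parts (a) and (b) of Assumption 2.1 hold, and $H(t)\le2d\log(3/t)$ for $t\le1/4$. Cauchy–Schwarz and the sub-Gaussian fourth-moment bound give

$$\mathbb E_{\mu_m}[(y-\bar f_m)^2h^2]\le(\sigma^2+C\|f_m-\bar f_m\|^2)\|h\|^2 .$$

So a baseline with error at most $r$, where $r\ge\sigma$, gives noise level $Cr$ in part (c). Start with zero baselines and $r=\max\{R,\sigma\}$. We halve $r$ until it is at most $\sigma$, using fresh data each time. This takes $O(\log(2+R/\sigma))$ halvings for each task.

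For a source, Claim B.3 with $S=\mathcal H$ performs one halving from $\widetilde O(d)$ samples. After $\widetilde O(Md)$ samples, all sources have noise level $O(\sigma)$.

For the target, run Algorithm 2 with $\sigma_0=Cr$ and accuracy parameter $cr$, and use its output as the new baseline. This halves the error using $\widetilde O(K)$ target samples. It uses $\widetilde O(M+N_d)$ source samples, because $r\ge\sigma\ge\varepsilon$ and $N_d$ is nonincreasing in the accuracy parameter.

Finish with one run at accuracy parameter $c\varepsilon$, and divide $\delta$ among all the steps. ∎

## E Analysis for Theorem 5.1

### E.1 Two constructions

Throughout, assume (4). Let $N_m$ be the number of samples drawn from source $m$. Put

$$\theta_-=3\varepsilon/R,\qquad\theta_+=3\varepsilon\sqrt M/(L\omega).$$

**Lemma E.1.** Let $\theta\in[\theta_-,\theta_+]$. Suppose that $\mathcal G$ contains $J\ge16$ functions $h_1,\dots,h_J$ with pairwise distances in $[\theta,\kappa\theta]$. There is $c=c(\kappa)$ such that every successful learner with $n_0\le c\sigma^2\log J/\varepsilon^2$ has

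$$N\ge c\sigma^2\max\left\{\frac{L^2\log J}{\varepsilon^2},\ M\min\Big\{\frac{\log J}{\omega^2\theta^2},\frac{L^2\theta^2}{\varepsilon^2}\Big\}\right\}.$$

*Proof.* Let $a=3\varepsilon/(L\theta)$ and $a'=\omega/\sqrt M$. Then $a'\le a\le La\le R$. Define the instance $\mathbb P_{m,j}$ by

$$f_0=Lah_j,\qquad f_m=ah_j,\qquad f_{m'}=a'h_j\quad(m'\in[M]\setminus\{m\}),$$

with noise $N(0,\sigma^2)$. The only nonzero singular value of $F$ is at least $\omega$, and $f_0=Lf_m$. So this instance belongs to $\mathcal P$. Targets for different $j$ are at least $3\varepsilon$ apart, so an $\varepsilon$-accurate output identifies $j$.

By the chain rule, the KL divergence between the transcripts of two instances with this noise is

$$\frac1{2\sigma^2}\Big(n_0\|f_0-f_0'\|^2+\sum_m\mathbb E[N_m]\,\|f_m-f_m'\|^2\Big).$$

By Fano's inequality, if all pairwise divergences among $J\ge16$ hypotheses are at most $\frac14\log J$, the average probability of identification is at most $1/2$. The target sample contributes at most $9\kappa^2n_0\varepsilon^2/(2\sigma^2)\le\frac18\log J$.

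Among the $\mathbb P_{1,j}$, the sources contribute at most $9\kappa^2N\varepsilon^2/(2L^2\sigma^2)$. Success forces this to exceed $\frac18\log J$, which proves the first bound.

Now suppose the second bound fails. Let $\mathbb Q_j$ have target $Lah_j$ and all sources equal to $a'h_j$. Among the $\mathbb Q_j$, the sources contribute at most $\kappa^2N\omega^2\theta^2/(2M\sigma^2)\le\frac18\log J$. So the learner identifies $j$ under $\mathbb Q_j$ with average probability at most $1/2$. For each $j$, Pinsker's and Jensen's inequalities give

$$\frac1M\sum_m\mathrm{TV}(\mathbb Q_j,\mathbb P_{m,j})\le\sqrt{\frac{a^2\sum_m\mathbb E_{\mathbb Q_j}N_m}{4M\sigma^2}}\le\sqrt{\frac{a^2N}{4M\sigma^2}}\le\frac18 .$$

The average success probability over the $\mathbb P_{m,j}$ is then at most $5/8$, a contradiction. ∎

**Lemma E.2.** Let $x\sim N(0,I_J)$ with $J\ge256$, and let $\mathcal G$ contain the coordinate functions $x_1,\dots,x_J$. Every successful learner with $n_0\le c\sigma^2\log J/\varepsilon^2$ has $N\ge c\sigma^2M\log J/\omega^2$.

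*Proof.* Under a reference law $\mathbb Q$, let every label be $N(0,\sigma^2)$ and independent of $x$. Choose a source $m$ with $\mathbb E_{\mathbb Q}N_m\le N/M$. Put $\bar n=\lfloor8N/M\rfloor$ and $\mathcal B=\{N_m>\bar n\}$. Then $\mathbb Q(\mathcal B)\le1/8$.

Define $\mathbb P_j$ by $f_m=2\omega x_j$ and $f_0=2\varepsilon x_j$, with all other sources zero. Choose the Gaussian noise variances so that every label has variance $\sigma^2$. By (4), $2\omega$ and $2\varepsilon$ are at most $R\le\sigma/2$. Also $f_0=(\varepsilon/\omega)f_m$ with $\varepsilon/\omega\le L$. Hence $\mathbb P_j\in\mathcal P$.

Consider one sample in which $y$ has correlation $\varrho\le1/2$ with $x_j$. Its likelihood ratio against $\mathbb Q$ depends only on $(x_j,y)$. Under $\mathbb Q$, this ratio has conditional mean $1$ given $y$, and second moment $1/(1-\varrho^2)\le e^{2\varrho^2}$. The ratios for different $j$ are conditionally independent given $y$, so their product has mean $1$.

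Let $\Gamma_j$ be the likelihood ratio of the target sample together with the first $\bar n$ samples of source $m$, generated in advance. Under $\mathbb Q$, the $\Gamma_j$ are uncorrelated with mean $1$. If the claimed bound fails, then

$$\mathbb E_{\mathbb Q}\Gamma_j^2\le\exp\big(8(\bar n\omega^2+n_0\varepsilon^2)/\sigma^2\big)\le\sqrt J .$$

In particular, the average $\bar\Gamma$ of the $\Gamma_j$ has variance at most $J^{-1/2}$.

Let $\mathcal A_j$ be the event that the output is within $\varepsilon$ of $2\varepsilon x_j$. These events are disjoint. Neither $\mathcal B$ nor $\mathcal A_j\setminus\mathcal B$ depends on samples of source $m$ beyond the first $\bar n$. By Cauchy–Schwarz,

$$\frac1J\sum_j\mathbb P_j(\mathcal A_j)\le\frac1J\sum_j\sqrt{\sqrt J\,\mathbb Q(\mathcal A_j)}+\mathbb E_{\mathbb Q}[\bar\Gamma\mathbf 1_{\mathcal B}]\le J^{-1/4}+\frac18+J^{-1/4}\le\frac58 .$$

This contradicts success. ∎

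### E.2 Proof of Theorem 5.1

Condition (4) gives $\theta_-\le\theta_+$ and $\varepsilon L\omega\le cR^2$. Since $\varepsilon\le L\omega$, it follows that

$$\theta_-\le3\sqrt c\,\big(\varepsilon/(L\omega)\big)^{1/2}\le3\sqrt c .\tag{12}$$

We also use the implication

$$\theta>\theta_+\quad\Longrightarrow\quad\frac M{\omega^2\theta^2}<\frac{L^2}{9\varepsilon^2}.\tag{13}$$

*Part (a).* Let $x\sim N(0,I_{2^D})$. Let $\Phi$ consist of all linear maps from the first $D$ coordinates to $\mathbb R^K$, together with the maps $x\mapsto(x_j,0,\dots,0)$. Then $\mathcal N(t)\le(3/t)^D+2^{D+1}$, which gives the entropy bound. Lemma E.2 gives the third term of $N_D$.

The unit sphere of $\mathbb R^{D-1}$ contains $e^{cD}$ points $z_j$ at mutual distance at least $1/2$. For $\theta\le1/2$, the unit vectors $(\sqrt{1-4\theta^2},\,2\theta z_j)$ have pairwise distances in $[\theta,4\theta]$. So Lemma E.1 applies with $\kappa=4$ and $\log J\ge cD$, using only the linear maps of the first $D$ coordinates. Taking $\theta=\theta_-$ gives the first term of $N_D$.

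If $\sqrt D\varepsilon>L\omega$, the second term is at most the third, and we are done. Otherwise take $\theta=\frac12(\sqrt D\varepsilon/(L\omega))^{1/2}$, which lies in $[\theta_-,1/2]$ by (12). Both $MD/(\omega\theta)^2$ and $ML^2\theta^2/\varepsilon^2$ have order $M\sqrt DL/(\omega\varepsilon)$. If $\theta\le\theta_+$, Lemma E.1 gives the second term. If $\theta>\theta_+$, then (13) bounds the second term by a constant times the first.

When $\sqrt D\varepsilon\le L\omega$, the third term is at most the second. Lemma E.2 is then unnecessary, which proves the statement about the linear class.

*Part (b).* A maximal $\theta$-separated subset of $\mathcal G$ has at least $\mathcal N(\theta)$ points. Some ball of radius $\kappa\theta/2$ contains at least $\mathcal N(\theta)/\mathcal N(\kappa\theta/2)$ of them. For a large constant $\kappa$ and all $\theta$ below a constant $\theta_0$, this gives the family required in Lemma E.1, with $\log J\ge c\theta^{-p}$. Decrease $\theta_0$, depending on $A$, so that $J\ge16$ and the condition on $n_0$ holds for every $\theta\le\theta_0$.

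By (12), $\theta_-\le\theta_0$ when the constant in (4) is small enough. Taking $\theta=\theta_-$ gives the first term of $N^{(p)}$.

Next take $\theta=\theta_0(\varepsilon/(L\omega))^{2/(4+p)}$. Since $2/(4+p)\le1/2$, inequality (12) gives $\theta\in[\theta_-,\theta_0]$. Both $\sigma^2M\theta^{-2-p}/\omega^2$ and $\sigma^2ML^2\theta^2/\varepsilon^2$ have the order of the second term of $N^{(p)}$. If $\theta\le\theta_+$, Lemma E.1 gives this term. Otherwise, (13) and $\theta\ge\theta_-$ bound it by a constant times the first term. ∎
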